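# A short proof of the description of the single-activity on/off polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the convex hull of the feasible on/off vectors of one non-preemptive activity in an event-based scheduling model. Nattaf, Horváth, Kis, Artigues and Lopez showed that it is described by the variable bounds, one covering inequality and a family of alternating inequalities. We prove their theorem, for any number of events, by a single exchange argument: two execution intervals that meet end to start can be merged. The only outside fact used is that a continuous function attains its minimum on a nonempty compact set. We also give a short proof that the description is minimal when the model has at least three tasks, a restriction that cannot be dropped.

*Keywords:* event-based scheduling, non-preemptive inequalities, consecutive ones, convex hull, polyhedral combinatorics

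## 1. Introduction

Event-based scheduling models index their variables by the moments at which tasks start or end. In the on/off model of Koné *et al.* [6], a binary variable records whether a task is running between two consecutive events. A task that must be executed and cannot be interrupted thus gives a nonzero binary vector whose ones are consecutive. The convex hull of these vectors is the strongest linear relaxation of these two requirements.

Nattaf *et al.* [10, Theorem 1] determined this convex hull in their study of the continuous energy-constrained scheduling problem. Their proof passes to a dual cone by the Farkas lemma and classifies its extreme rays in three cases. The main case uses total unimodularity, an explicit family of independent tight constraints and an analysis of sign patterns. Alternating inequalities like theirs also arise for subtrees of a tree [5], minimum up and down times [8], convex subsets of posets [11] and binary sequences of bounded variation [3].

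The proof given here needs no duality. We write a point as a nonnegative combination of feasible vectors, and make the total weight as small as possible *without letting it fall below one*. If the weight is one, the combination is convex. Otherwise, the start events of the vectors in use define a violated inequality.

Section 2 recalls the formulation. Section 3 discusses the closest earlier work, proves the theorem, and then treats facets and separation. Section 4 concludes.

## 2. On/off formulation for a single activity

Let $m\ge 1$, let $\mathcal E=\{1,\dots,m+1\}$ be the set of events, and put $\mathcal E^*=\{1,\dots,m\}$. A model with $n$ tasks has $m=2n-1$, but the parity of $m$ plays no role. We fix one activity and omit its index. The variable $z_e$, $e\in\mathcal E^*$, equals 1 when the activity runs between events $e$ and $e+1$. Constraints (12)–(14) of [10] are

$$\sum_{e=1}^{m} z_e\ge 1, \tag{1}$$

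$$\sum_{f=1}^{e-1} z_f\le (e-1)\bigl(1-(z_e-z_{e-1})\bigr),\qquad e=2,\dots,m, \tag{2}$$

$$\sum_{f=e}^{m} z_f\le (m+1-e)\bigl(1+(z_e-z_{e-1})\bigr),\qquad e=2,\dots,m. \tag{3}$$

For binary $z$, constraint (2) says exactly that no 1 precedes a switch from 0 to 1, and (3) that no 1 follows a switch from 1 to 0. The binary solutions of (1)–(3) are therefore the vectors $u^{k\ell}\in\mathbb R^m$ given by

$$u^{k\ell}_e=\begin{cases}1&\text{if } k\le e<\ell,\\ 0&\text{otherwise,}\end{cases}\qquad k,\ell\in\mathcal E,\ k<\ell .$$

We call $u^{k\ell}$ the *block* with *start* $k$ and *end* $\ell$.

## 3. Polyhedral results

The closest earlier results concern the convex hull of the blocks together with the zero vector. Gröflin and Liebling [5] described it as a special case of a theorem on trees, derived from the Edmonds–Giles theorem and polarity. It is also a special case of the connected subgraph polytope of a tree [7, 12], and of the polytope of Buchheim and Hügging [3]. The form (5) that we give to the inequalities is a way of writing the indegree inequalities of [7, 12] on a path.

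Merging two blocks is a known operation as well. It is the addition of two positive roots of type $A$. Families of blocks in which no start is also an end are the alternating graphs used to triangulate root polytopes by Gelfand, Graev and Postnikov [4] and by Mészáros [9]. Decompositions into blocks of least total weight are classical in radiotherapy planning [1, 2], where the least weight is known to be the sum of the positive increments of the vector.

What this note adds is to minimize the total weight subject to a lower bound of one. A single merging step then proves the whole theorem, including the exclusion of the zero vector. None of the results just cited is used in the proofs.

### 3.1. Completeness of the non-preemptive inequalities

The non-preemptive inequalities, numbered (34) in [10], are

$$z_{e_0}-z_{e_1}+z_{e_2}-\dots+z_{e_{2p}}\le 1,\qquad p\ge0,\quad 1\le e_0<e_1<\dots<e_{2p}\le m. \tag{4}$$

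Put $z_0=0$ and write $[a,b]=\{a,\dots,b\}$. The sets $A\subseteq\mathcal E^*$ containing 1 correspond bijectively to the sequences in (4), by splitting $A$ into its maximal runs of consecutive integers:

$$A=[1,e_0]\cup[e_1+1,e_2]\cup\dots\cup[e_{2p-1}+1,e_{2p}].$$

The sum of $z_e-z_{e-1}$ telescopes on each run, so (4) is the same system as

$$D_A(z):=\sum_{e\in A}(z_e-z_{e-1})\le 1,\qquad 1\in A\subseteq\mathcal E^*. \tag{5}$$

A block goes up only at its start and down only at its end. Hence

$$D_A(u^{k\ell})=\mathbf 1_A(k)-\mathbf 1_A(\ell), \tag{6}$$

where $\mathbf 1_A$ is the indicator function of $A$. This includes the case $\ell=m+1$, since $m+1\notin A$.

As in [10], define

$$ZP:=\{z\in[0,1]^m \mid z \text{ satisfies (1) and (4)}\},$$

$$ZQ:=\operatorname{conv}\{z\in\{0,1\}^m \mid z\text{ satisfies (1)–(3)}\}.$$

**Theorem 1** (Nattaf *et al.* [10]). *For every $m\ge1$, $ZP=ZQ$.*

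*Proof.* Every block satisfies the bounds and (1), and it satisfies (5) by (6). Thus $ZQ\subseteq ZP$.

Conversely, let $z\in ZP$. Among all representations

$$z=\sum_{k<\ell}\lambda_{k\ell}\,u^{k\ell}\qquad\text{with}\qquad \lambda\ge0,\qquad w:=\sum_{k<\ell}\lambda_{k\ell}\ge1,$$

choose one with $w$ minimum. This is possible: $z=\sum_e z_e u^{e,e+1}$ is such a representation by (1), and the admissible $\lambda$ form a closed set on which $0\le\lambda_{k\ell}\le z_k$. If $w=1$, then $z\in ZQ$. Suppose that $w>1$, and call a block *used* if its weight is positive.

No used block starts where another ends. Indeed, suppose that $u^{jk}$ and $u^{k\ell}$ are both used. Since

$$u^{jk}+u^{k\ell}=u^{j\ell},$$

we can subtract a small $\varepsilon>0$ from both $\lambda_{jk}$ and $\lambda_{k\ell}$ and add $\varepsilon$ to $\lambda_{j\ell}$. This gives a representation of total weight $w-\varepsilon\ge1$, contrary to minimality.

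Let $A$ consist of the starts of the used blocks together with event 1, which is never an end. Every used block starts in $A$ and ends outside $A$. By (6) and linearity, $D_A(z)=w>1$, which contradicts (5). $\square$

**Example 1.** Let $m=3$. For $z=(0.4,\,0.3,\,0.5)$, the representation by unit vectors has weight $1.2$. Merging $u^{12}$ and $u^{23}$ with $\varepsilon=0.2$ gives the convex combination

$$z=0.2\,u^{12}+0.1\,u^{23}+0.5\,u^{34}+0.2\,u^{13}.$$

For $z=(0.8,\,0.3,\,0.7)$, merging stops at $z=0.5\,u^{12}+0.4\,u^{34}+0.3\,u^{14}$, of weight $1.2$. The starts form the set $A=\{1,3\}$, which gives the violated inequality $z_1-z_2+z_3\le1$.

**Remark.** The shortest other proof we know can be assembled from the results cited above. It has four steps:

1. Construct a decomposition of $z$ into blocks, by a sweep or from level sets.
2. Show that its weight is $\sum_e\max\{z_e-z_{e-1},0\}$.
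3. Recognize this number as the left-hand side of an inequality (4), so that it is at most one.
4. Interpolate with the decomposition into unit vectors to reach weight exactly one.

Citing [5] replaces the first three steps, but leaves the work to that paper. The proof of Theorem 1 keeps the telescoping behind step 3, which also gives the inclusion $ZQ\subseteq ZP$. The construction, the weight formula and the interpolation are all replaced by the one exchange.

### 3.2. Facets and separation

Identity (6) also gives a short proof that the description is minimal [10, Theorem 2]. The bounds $z_e\le1$ are the case $p=0$ of (4), so they need no separate treatment.

**Theorem 2.** *Let $m\ge2$. Then $ZQ$ has dimension $m$, and (1) and all the inequalities (4) define facets. The inequality $z_e\ge0$ defines a facet if and only if $\mathcal E^*\setminus\{e\}$ contains two consecutive integers. In particular, for $m\ge4$ every inequality in the definition of $ZP$ defines a facet.*

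*Proof.* The $m$ unit vectors are affinely independent blocks that satisfy (1) with equality, and the block $u^{13}$ satisfies it strictly. So $ZQ$ has dimension $m$ and (1) defines a facet.

Let $1\in A\subseteq\mathcal E^*$. By (6), $D_A$ equals 1 on the $m$ blocks

$$u^{k,m+1}\quad(k\in A),\qquad u^{1k}\quad(k\in\mathcal E^*\setminus A).$$

These include $u^{1,m+1}$, and $u^{k,m+1}=u^{1,m+1}-u^{1k}$ for $k>1$. Their linear span therefore contains the basis $\{u^{k,m+1}\mid k\in\mathcal E^*\}$ of $\mathbb R^m$. Hence they are linearly independent, and $D_A(z)\le1$ defines a facet.

The face $z_e=0$ contains $m-1$ unit vectors, whose affine hull is $\{z\mid z_e=0,\ \sum_f z_f=1\}$. The face is thus a facet exactly when it also contains a block with at least two ones, which is the stated condition. For $m\ge4$, one of the pairs $\{1,2\}$ and $\{3,4\}$ avoids $e$. $\square$

The facet statement in [10] carries no restriction on the number $n$ of tasks, but it requires $n\ge3$. For $n=1$ the polytope is a point. For $n=2$ the bound $z_2\ge0$ follows from $z_1+z_2+z_3\ge1$ and $z_1-z_2+z_3\le1$. Theorem 1 has no such exception.

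Finally, form (5) makes separation immediate. For any $z\in\mathbb R^m$, the value $D_A(z)$ is largest for

$$A=\{1\}\cup\{e\in[2,m]\mid z_e>z_{e-1}\}.$$

A most violated inequality (4), if there is one, is thus found in $O(m)$ time, whereas the longest-path procedure of [10] takes $O(m^2)$. Linear-time separation of alternating inequalities is already known [3, 11].

## 4. Conclusion

The description of the single-activity on/off polytope follows from identity (6) and the merging of adjacent blocks. The covering inequality provides a representation of weight at least one, and the non-preemptive inequalities ensure that any larger weight can be reduced. The argument concerns one activity only. Whether a similar exchange can handle constraints linking several activities, such as the symmetry-breaking constraints suggested in [10], is left for further work.
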